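# Recovering a Network from Its Ego Networks: A Sharp Threshold in the Mutual Friend Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ego network records which of a person's friends know one another. We determine when the ego networks of all $n$ users, with the friends in each left anonymous, determine the whole network. All but a vanishing fraction of the edges are determined if and only if the expected mutual friend counts diverge. Every edge is determined once the smallest expected count passes $\frac34\log n$, and this constant is sharp for Erdős–Rényi graphs, stochastic block models and mixed membership models. For block models we also find the limiting probability of perfect recovery inside the critical window. For Erdős–Rényi graphs this settles the threshold for shotgun assembly from 1-neighborhoods, which was known only up to a polylogarithmic factor. The results are information-theoretic.

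## 1 Introduction

Large social networks are usually examined a piece at a time. The most common piece is the ego network, the graph of ties among the friends of one user [9]. It is cheap to collect, and it can be reported without naming anyone. It is much less clear how much of the whole network survives in these pieces.

Kim and Rinaldo [8] show that one ego network can already be informative. Under suitable conditions on a stochastic block model (SBM), its mutual friend counts identify the friends who share the ego's community. They regard the restriction to one-hop information as a severe loss, and suggest that two-hop data might allow mixed membership models [1] to be learned. This raises a basic question: if every user's one-hop information is pooled, what has actually been lost?

For Erdős–Rényi graphs $G(n,p)$, this is the radius-one case of the shotgun assembly problem of Mossel and Ross [10]. Write $\lambda=np^2$ for the typical mutual friend count. Gaudio and Mossel [4] proved that, for $p=n^{-a}$, the graph can be reconstructed when $0<a<1/3$ and cannot when $1/2<a<1$. Huang and Tikhomirov [5] closed the gap in the exponent by showing that $\lambda\ge\log^C n$ suffices for a large constant $C$. Johnston, Kronenberg, Roberts and Scott [7] showed that reconstruction still fails at $\lambda=\frac1{25}\log n$. To our knowledge these are the best previous bounds. A sharp threshold is known in the different regime of constant degree and growing radius [3].

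Our main contribution is the exact threshold. For $G(n,p)$ it is

$$\lambda=\tfrac34\log n+\tfrac14\log\log n+O(1),$$

and we compute the limiting probability of reconstruction throughout this window. We obtain the corresponding limit for every block model with positive connection probabilities, and the sharp constant for mixed membership models. We also show that $\lambda\to\infty$, however slowly, is necessary and sufficient for recovering almost all edges.

The main work is to exclude every alternative network, including those that look nothing like the true one. Our plan of first proving approximate agreement by a counting argument and then bootstrapping follows [5]. The new steps are a counting argument that needs only $\lambda\to\infty$ and a bootstrap that loses nothing in the constant. The one obstruction that survives is a longer version of the four-node edge swap used in [7].

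## 2 The `Assemble` Algorithm

Let $G$ be a graph on $[n]$. The *ego network* $G_v$ is the subgraph induced by the set $N_G(v)$ of neighbors of $v$, which are called its *alters*. The degree of an alter $u$ in $G_v$ is the number of mutual friends of $u$ and $v$. We observe each $G_v$ only up to isomorphism, so nothing in the data says which alters of different egos are the same person.

**Algorithm 1: Assemble**

```
Data:   an unlabeled copy of G_v for every v in [n]
Result: ideally, G and the name of every alter
begin
    search for a graph H on [n] and isomorphisms φ_v : G_v → H_v, one for each v;
    return any such (H, φ);
end
```

We call any possible output an *assembly* of $G$, and write $\psi_v=\varphi_v^{-1}$. The true network is always an assembly. The search is exhaustive, and our question is whether it can return anything else.

### 2.1 Terminology

The edges of $G$ are independent, and $ij$ is present with probability $p_{ij}$. Throughout, we assume that

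$$p\le p_{ij}\le\kappa p,\qquad \kappa\text{ fixed},\qquad p\to0 .$$

Put $d=np$, $\lambda=np^2$ and $m=n^2p$. Up to constants, these are the friend count of a node, the mutual friend count of a pair, and the number of edges. The expected mutual friend count of $i$ and $j$ is

$$\lambda_{ij}=\sum_{k\ne i,j}p_{ik}p_{jk}.$$

Logarithms are natural, and "whp" means with probability tending to one.

Fix a symmetric $Q\times Q$ matrix $\pi$ with positive entries, and let $\rho\to0$. In the SBM, the labels $Z_i$ are drawn independently from a fixed distribution $\alpha$ with positive entries, and $p_{ij}=\rho\pi_{Z_iZ_j}$. In the mixed membership model, the vectors $\theta_i$ are drawn independently from a fixed Dirichlet distribution, and $p_{ij}=\rho\,\theta_i^\top\pi\theta_j$. Conditionally on the latent variables, both models satisfy our assumption.

An edge $uv$ is *fixed* by an assembly if $\varphi_u(v)=v$ and $\varphi_v(u)=u$. A fixed edge belongs to both $G$ and $H$. All other edges of either graph are *loose*. We say that $G$ is *determined* if $H=G$ in every assembly.

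A pair of nodes is *bare* if it has no mutual friend. A *switch* is a cycle on $2\ell\ge4$ distinct nodes whose consecutive pairs are all bare and are alternately edges and non-edges.

**Remark 1.** *Exchanging the edges and non-edges of a switch gives an assembly $H\ne G$.* The removed edges lie in no triangle. The added pairs are bare and disjoint, so they create none. All degrees and triangles are therefore preserved, and these determine each ego network up to isomorphism.

**Remark 2.** In [4, 5, 7] the egos are anonymous too, and $G$ is sought up to isomorphism. When $\lambda\to\infty$, the ego networks are whp pairwise non-isomorphic (Lemma 2). An assembly isomorphic to $G$ then equals $G$, so the two formulations agree.

## 3 Statistical Analysis of `Assemble`

Near $\lambda=\log n$, the ego networks of two friends typically overlap in a set of nodes that spans no edges. They cannot be matched by recognizing this overlap. The first theorem shows that global consistency forces the correct matching anyway.

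**Theorem 1.**

*(a) If $\lambda\to\infty$, then whp every assembly fixes all but $o(m)$ edges of $G$.*

*(b) If $\lambda=O(1)$ and $d\ge\log^2n$, then whp some assembly omits $\Omega(m)$ edges of $G$.*

### 3.1 Recovering the Triangles

With logarithmically many mutual friends, the remaining ambiguity is confined to edges that lie in no triangle.

**Theorem 2.** *If $\min_{ij}\lambda_{ij}\ge c\log n$ for a constant $c>2/3$, then whp every assembly has exactly the same triangles as $G$.*

### 3.2 Perfect Recovery of the Network

For the SBM, let $D=\operatorname{diag}(\alpha)$ and define the smallest expected mutual friend count

$$\lambda_*=n\rho^2\min_{r,s}(\pi D\pi)_{rs}.$$

Let $E$ be the zero-one matrix that marks the pairs $(r,s)$ attaining this minimum. Put $M=(\pi\circ E)DED$, where $\circ$ is the entrywise product, and let $r(M)>0$ be its spectral radius.

**Theorem 3.** *Let $\lambda\to\infty$.*

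*(a) If $m\exp(-2\min_{ij}\lambda_{ij})\to0$, then $G$ is determined whp.*

*(b) In the SBM, suppose that $n^2\rho\,e^{-2\lambda_*}\to x\in[0,\infty]$. Then*

$$\mathbb P(G\text{ is determined})\longrightarrow
\begin{cases}\det(I-xM)^{1/2}\,e^{x\operatorname{tr}(M)/2},& x\,r(M)<1,\\ 0,& x\,r(M)\ge1.\end{cases}$$

Taking $Q=1$ and $\pi=1$ gives the Erdős–Rényi case.

**Corollary 1.** *Let $np^2=\frac34\log n+\frac14\log\log n+s_n\to\infty$, with $p\to0$ and $s_n\to s\in[-\infty,\infty]$. Put $x=\frac{\sqrt3}{2}e^{-2s}$. The probability that $G(n,p)$ can be reconstructed from its 1-neighborhoods tends to $\sqrt{1-x}\,e^{x/2}$ if $x<1$, and to zero otherwise.*

### 3.3 Conditions on $\pi$ and $\alpha$

No assortativity is needed, and to first order the parameters matter only through $\lambda_*$. For example, take $Q\ge2$ balanced communities, with $\pi$ equal to $w$ on the diagonal and $b$ elsewhere. The minimum is attained between different communities, and the threshold is

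$$n\rho^2\,\frac{2wb+(Q-2)b^2}{Q}\sim\frac34\log n .$$

The same constant governs mixed memberships.

**Corollary 2.** *In the mixed membership model, put $\Sigma=\mathbb E\,\theta_1\theta_1^\top$ and $\lambda_*=n\rho^2\min_{r,s}(\pi\Sigma\pi)_{rs}$, and suppose that $\lambda_*\to\infty$. Fix $\varepsilon>0$. Then whp $G$ is determined if $\lambda_*\ge(\frac34+\varepsilon)\log n$, and is not determined if $\lambda_*\le(\frac34-\varepsilon)\log n$.*

## 4 Recovering the Communities

A single ego network need not reveal the ego's community. Take two communities with parameters $w>b$ and $\alpha=(b,w)/(w+b)$, which is the boundary of the condition in [8]. An alter of an ego in the first community is equally likely to belong to either one. The ego network then has two exchangeable halves, and no method can tell which is the ego's.

Pooling removes this difficulty. We apply the least cut norm estimator of [2] to an assembly, where $\|B\|_\square=\max_{S,T}|\sum_{i\in S,j\in T}B_{ij}|$.

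**Algorithm 2: Communities from anonymous ego networks**

```
Data:   unlabeled ego networks; the number of communities Q
begin
    (H, φ) ← Assemble;
    choose a partition into at most Q classes, and a matrix constant on its
        blocks, closest in cut norm to the adjacency matrix of H;
    return the partition;
end
```

**Corollary 3.** *In an SBM in which $\pi$ has distinct rows and $n\rho^2\to\infty$, Algorithm 2 whp classifies all but $o(n)$ nodes correctly, up to renaming the communities.*

Since the maps $\varphi_v$ name almost all alters correctly, this also classifies almost all alters of almost every ego.

## 5 Conclusions

Mutual friend counts measure how much is lost in passing from a network to its ego networks. If they are bounded, a positive fraction of the edges is lost. If they diverge, almost nothing is lost, and beyond $\frac34\log n$ nothing is. Above that threshold, two-hop data add no information to the pooled one-hop data, even under mixed memberships.

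We do not give an efficient version of `Assemble`, and it is open whether one exists near the threshold. We also do not claim that the constant $2/3$ in Theorem 2 is optimal, or that community recovery is impossible for bounded $\lambda$. Block matrices with zero entries are outside our assumptions.

## Proof of Theorem 1

We use Bernstein's inequality and the following Chernoff bounds for a sum $X$ of independent indicators with mean $\mu$ [6, Chapter 2]:

$$\mathbb P(X\ge y)\le(e\mu/y)^y,\qquad \mathbb P(X\le a\mu)\le e^{-\mu(1-a+a\log a)}\quad(0<a<1).$$

A wrong assembly forces many different pairs to be edges together. The first lemma shows that this is unlikely.

**Lemma 1.** *Fix at most $k$ disjoint classes of node pairs, each containing at least two pairs. Let $Y$ be the total size of the classes that consist entirely of edges of $G$. If $\kappa^2p\le1$, then $\mathbb P(Y\ge y)\le e^{\kappa^2kp}p^{y/2}$.*

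*Proof of Lemma 1.* By independence,

$$\mathbb E\,p^{-Y/2}\le\prod_{\mathcal C}\big(1+(\kappa\sqrt p)^{|\mathcal C|}\big)\le e^{\kappa^2kp},$$

where the product is over the classes. Apply Markov's inequality. □

A *sketch* is a family of at most $2n/\sqrt\lambda$ injections $f_v$, indexed by nodes, each from a set of at most $2\kappa d$ nodes into $[n]$. It generates an equivalence relation on node pairs, in which $e\equiv e'$ whenever $f_v(e)=f_w(e')$ for some $v,w$. An edge is *redundant* for the sketch if its class has at least two members and all of them are edges of $G$.

**Lemma 2.** *If $\lambda\to\infty$, then whp the following hold, with uniform error terms.*

- **(P1)** *All degrees lie in $[d/2,2\kappa d]$. Distinct nodes have $O(\lambda+\log n)=o(d)$ mutual friends.*
- **(P2)** *For every $v$ and all $S,T\subseteq N_G(v)$, the number of ordered adjacent pairs in $S\times T$ lies between $p|S||T|-o(\lambda d)$ and $\kappa p|S||T|+o(\lambda d)$.*
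- **(P3)** *If an injection $f:N_G(v)\to[n]$ sends $b$ edges of $G_v$ to non-edges of $G$, then it moves at most $4b/\lambda+o(d)$ nodes.*
- **(P4)** *Every sketch has $o(m)$ redundant edges.*

*In particular, the ego networks are pairwise non-isomorphic.*

*Proof of Lemma 2.* (P1) follows from the Chernoff bounds, since $d=\sqrt{\lambda n}$ and $\lambda=pd$.

For (P2), condition on $N_G(v)$. The count is a sum of independent variables bounded by 2, and its mean is $O(\lambda d)$. A deviation of $\lambda^{3/4}d$ has probability $\exp(-\Omega(\sqrt\lambda\,d))$. There are at most $n4^{2\kappa d}$ choices of $v,S,T$.

For the other two properties we use

$$\log n=o\big(\sqrt\lambda\,\log(1/p)\big).\tag{1}$$

This is clear if $p\le n^{-1/4}$, and otherwise $\sqrt\lambda\ge n^{1/4}$.

Fix an injection $f$ on at most $2\kappa d$ nodes, and join each pair $e$ in its domain to $f(e)$ when $f(e)\ne e$. The resulting graph on pairs has maximum degree two, so it splits into three matchings. Apply Lemma 1 to each matching, with $k=(2\kappa d)^2$. For fixed $\varepsilon>0$, the probability that $f$ sends $3\varepsilon\lambda d$ edges of $G$ to other edges of $G$ is at most $3e^{O(\lambda d)}p^{\varepsilon\lambda d/2}$. There are at most $(n^2+1)^{2\kappa d}$ injections. By (1), whp each of them sends only $o(\lambda d)$ edges to other edges.

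Now suppose that $f$ is defined on $N_G(v)$ and moves $s$ nodes. By (P1) and (P2), at least $\lambda s/4-o(\lambda d)$ edges of $G_v$ meet a moved node. At most $s/2$ of them are sent to themselves, and $o(\lambda d)$ to other edges. This proves (P3).

A sketch is specified by at most $4\kappa m/\sqrt\lambda$ triples $(v,u,f_v(u))$. By (1), there are $\exp(o(m\log(1/p)))$ sketches. By Lemma 1 with $k=n^2$, a given sketch has $\varepsilon m$ or more redundant edges with probability at most $e^{\kappa^2m}p^{\varepsilon m/2}$. A union bound proves (P4).

Finally, an isomorphism $G_v\to G_w$ moves $o(d)$ nodes by (P3). Then $v$ and $w$ have at least $d/2-o(d)$ common neighbors, so $v=w$ by (P1). □

*Proof of Theorem 1(a).* Fix a sequence of graphs satisfying (P1)–(P4), and any assembly of each. The degree bounds and (P2) are properties of unlabeled ego networks, so they hold in $H$ too.

A *corner* of a graph is a pair $(v,e)$ in which $e$ is an edge of the ego network of $v$. An edge thus carries one corner for each mutual friend of its ends. The map $(v,e)\mapsto(v,\varphi_v(e))$ is a bijection from the corners of $G$ to those of $H$.

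Call an edge *ordinary* if it carries between $\lambda/4$ and $4\kappa^2\lambda$ corners. Apply (P2) with $T$ the set of all alters, and $S$ the set of alters whose degree in the ego network is too small, or too large. In either case $S$ has $o(d)$ nodes, of total degree $o(\lambda d)$. Hence, in both $G$ and $H$,

$$\text{the non-ordinary edges number }o(m)\text{ and carry }o(\lambda m)\text{ corners.}\tag{2}$$

*Step 1: the maps $\psi_v$ nearly agree on edges.* Given a corner $(v,e)$ of $G$, put $f=\varphi_v(e)$. Call $w$ an *objector* if $(w,f)$ is a corner of $H$ and $\psi_w(f)\ne e$. Call the corner *disputed* if it has at least $\lambda^{3/4}$ objectors.

Suppose that, along a subsequence, $\Omega(\lambda m)$ corners are disputed. The edges that carry fewer than $\lambda^{3/4}$ disputed corners account for only $o(\lambda m)$ of them. So by (2), there are $\Omega(m)$ edges that each carry at least $\lambda^{3/4}$. For each such edge $e$, select $\lceil\lambda^{3/4}\rceil$ of its disputed corners.

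Put each node into a set $S$ independently with probability $\lambda^{-1/2}$. With probability at least $1-(\lambda+1)e^{-\lambda^{1/4}}$, the set $S$ contains both the node $v$ of a selected corner $(v,e)$ and one of its objectors $w$. Hence some $S$ with $|S|\le2n/\sqrt\lambda$ has this property for $\Omega(m)$ edges $e$.

In the sketch $(\varphi_v)_{v\in S}$, each such $e$ is equivalent to the different pair $\psi_w(\varphi_v(e))$. Its whole class consists of edges, because a pair $e'\subseteq N_G(u)$ is an edge of $G$ exactly when $\varphi_u(e')$ is an edge of $H$. This contradicts (P4), so only $o(\lambda m)$ corners are disputed.

For each edge $f$ of $H$, choose an undisputed corner $(v,e)$ with $\varphi_v(e)=f$, and set $g(f)=e$. If there is none, let $g(f)$ be any pair. Then

$$\psi_w(f)=g(f)\quad\text{for all but }o(\lambda m)\text{ corners }(w,f)\text{ of }H.\tag{3}$$

*Step 2: the maps $\psi_v$ nearly agree on nodes.* Call an ordered adjacent pair $(z,y)$ of $H_x$ *sound* if $\psi_z(xy)=g(xy)$. By (3), all but $o(n)$ nodes $x$ have only $o(\lambda d)$ unsound pairs. Fix such an $x$, and give each $z\in N_H(x)$ the color $\psi_z(x)$. If $(z,y)$ is sound, then the color of $z$ is one of the two elements of $g(xy)$.

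Let $S\subseteq N_H(x)$ have $\Omega(d)$ nodes, and let $Y$ be the set of alters $y$ with no sound pair $(z,y)$, $z\in S$. Every adjacent pair in $S\times Y$ is unsound, so (P2) gives $|Y|=o(d)$. Thus $g(xy)$ contains a color used on $S$ for all but $o(d)$ alters $y$.

It follows that there cannot be three disjoint groups of colors, each used on $\Omega(d)$ nodes. So the two most common colors, $a$ and $b$, cover all but $o(d)$ nodes. Indeed, suppose that $\varepsilon d$ nodes remained. If $a$ and $b$ each cover at least $\varepsilon d/6$ nodes, then $a$, $b$ and the rest form three such groups. Otherwise every remaining color covers fewer than $\varepsilon d/6$ nodes, and the remaining colors alone can be split into three such groups.

If both $a$ and $b$ covered $\Omega(d)$ nodes, then $g(xy)=ab$ for all but $o(d)$ alters $y$. By (P2), these $y$ occur in $\Omega(\lambda d)$ sound pairs $(z,y)$, and two of the pairs share the same $z$. Then $\psi_z$ sends two different edges to $ab$, which is impossible.

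One color therefore covers all but $o(d)$ alters. Call it $\sigma(x)$, and define $\sigma$ arbitrarily on the $o(n)$ excluded nodes. We obtain

$$\psi_z(x)=\sigma(x)\quad\text{for all but }o(m)\text{ ordered edges }(z,x)\text{ of }H.\tag{4}$$

*Step 3: $\sigma$ is nearly the identity.* By (2) and (4), all but $o(\lambda m)$ corners $(z,xy)$ of $H$ satisfy both $\psi_z(x)=\sigma(x)$ and $\psi_z(y)=\sigma(y)$. By (2) again, all but $o(m)$ edges $xy$ of $H$ carry such a corner. For these edges, $\sigma(x)\sigma(y)\in G$.

Consequently, all but $o(n)$ nodes $v$ have at least $d/4$ alters $x\in N_H(v)$ with $\psi_v(x)=\sigma(x)$ and $\sigma(v)\sigma(x)\in G$. The nodes $\psi_v(x)$ are distinct common neighbors of $v$ and $\sigma(v)$ in $G$. By (P1), $\sigma(v)=v$. Substituting this in (4) proves part (a). □

Part (b) requires two lemmas about bare pairs.

**Lemma 3.** *Let $\lambda\le\log^2n$. Let $\mathcal D$ be a set of $k\le2n^{5/6}$ pairs with bounded maximum degree, and let $W$ be the set of nodes they meet. The probability that no node outside $W$ is a mutual friend of a pair in $\mathcal D$ is*

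$$\exp\Big(-\sum_{ij\in\mathcal D}\lambda_{ij}+o(k)\Big),$$

*uniformly in $\mathcal D$. This event is independent of the edges inside $W$.*

*Proof of Lemma 3.* The probability is $\prod_{z\notin W}(1-q_z)$, where $q_z$ is the probability that $z$ is a mutual friend of some pair in $\mathcal D$. By the Bonferroni inequalities,

$$q_z=\sum_{ij\in\mathcal D}p_{iz}p_{jz}+O(kp^3+k^2p^4).$$

The logarithm of the product is therefore $-\sum_{\mathcal D}\lambda_{ij}+O(k^2p^2+nkp^3+nk^2p^4)$. The error is $o(k)$ because $p^2\le n^{-1}\log^2n$. The event involves no pair inside $W$. □

**Lemma 4.** *Let $\lambda\le\log^2n$. Suppose that $V_1,V_2$ are disjoint sets of $\Omega(n)$ nodes, that $\lambda_{ij}\le\bar\lambda$ on $V_1\times V_2$, and that $y=me^{-2\bar\lambda}\to\infty$. Then whp $G$ has $\Omega(y^2)$ switches on four nodes.*

*Proof of Lemma 4.* Mark each pair $ij\in V_1\times V_2$ independently with probability $e^{\lambda_{ij}-\bar\lambda}$, and count the four-node switches whose four pairs are marked. By Lemma 3, any bounded number $k$ of such pairs are all marked and have no outside mutual friend with probability $(1+o(1))e^{-k\bar\lambda}$. An unwanted edge among their nodes has probability $O(p)$.

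The count therefore has mean $\mu=\Theta(y^2)$, and node-disjoint switches contribute at most $(1+o(1))\mu^2$ to its second moment. Two switches that share $1,2,3,4$ nodes share at most $0,1,2,4$ pairs, of which at most $0,1,1,2$ are edges. These cases contribute $O(\mu^2)$ times

$$\frac1n,\qquad\frac1{me^{-\bar\lambda}},\qquad\frac1{ny},\qquad\frac1{y^2},$$

respectively. Each factor tends to zero, so Chebyshev's inequality applies. □

*Proof of Theorem 1(b).* Whp all degrees are at most $2\kappa d$, and Lemma 4 with $\bar\lambda=\kappa^2\lambda$ gives a list of $\Omega(m^2)$ four-node switches. Perform a listed switch. Then delete from the list every switch that uses one of its four pairs, or a pair that has just gained a mutual friend. The remaining entries are still switches, so we may repeat.

At each step, $O(d)$ pairs gain a mutual friend. None of them is a current edge, since no triangle is created. A non-edge lies in $O(d^2)$ listed switches, and an edge lies in $O(m)$. Each step thus deletes $O(m+d^3)=O(m)$ entries, because $d^3=\lambda m$.

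We can therefore take $\Omega(m)$ steps. Each removes two edges of $G$ that are never restored, and the result is an assembly by Remark 1. □

## Proof of Theorem 2

The hypothesis gives $\lambda=\Omega(\log n)$. Fix $c'\in(2/3,c)$, and choose $\delta\in(0,1/3)$ so small that $c(1-3\delta+3\delta\log3\delta)>c'$. An edge of a graph is *thin* if its ends have at most $\delta\lambda$ mutual friends in that graph. Below, $C$ denotes constants that depend only on $c$ and $\kappa$.

**Lemma 5.** *For every fixed $\varepsilon>0$, whp the following hold.*

- **(P5)** *Two nodes have at most $C\lambda$ mutual friends. Three nodes have at most $\delta\lambda/4$.*
- **(P6)** *Every set $S\subseteq N_G(v)$ with $|S|\le\varepsilon d$ spans at most $4\kappa\varepsilon\lambda|S|$ edges.*
- **(P7)** *Every set of $t$ nodes spans at most $\kappa pt^2+6t\log n$ edges.*
- **(P8)** *Every node lies on at most five thin edges.*
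- **(P9)** *If $uvw$ is a triangle with $uv$ and $uw$ thin, then no other thin edge meets $v$ or $w$. Moreover, no fourth node has at most $2\delta\lambda$ mutual friends with each of $v$ and $w$.*

*Proof of Lemma 5.* The first part of (P5) is in (P1). The second part fails for a given triple with probability at most $(Cp)^{\delta\lambda/4}=n^{-\omega(1)}$. For (P7), Bernstein's inequality gives failure probability at most $n^{-2t}$ for each set.

For (P6), put $\gamma=4\kappa\varepsilon$ and condition on $N_G(v)$. Only sizes $s>\gamma\lambda$ can violate the bound. For such an $s\le\varepsilon d$, the expected number of violating sets is at most

$$\Big(\frac{2e\kappa d}{s}\Big)^s\Big(\frac{s}{2\varepsilon d}\Big)^{\gamma\lambda s}\le\Big(\frac{2e\kappa}{\varepsilon}\,2^{-\gamma\lambda}\Big)^s .$$

The sum over $s>\gamma\lambda$ is $e^{-\Omega(\lambda^2)}=o(1/n)$.

If $\lambda>\log^2n$, then whp every pair has more than $2\delta\lambda$ mutual friends, and (P8) and (P9) are vacuous. Otherwise $p=n^{-1/2+o(1)}$. Fix $k\le6$ pairs on a bounded node set $W$. The number of outside nodes that are a mutual friend of some pair is a sum of independent indicators, with mean

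$$\mu=(1-o(1))\sum\lambda_{ij}\ge(1-o(1))\,k\max(\lambda,c\log n).$$

If each pair has at most $2\delta\lambda$ mutual friends, this number is at most $3\delta\mu$. That has probability at most $n^{-c'k}$, independently of the edges inside $W$.

A configuration with $a$ nodes, $b$ edges and $k$ such pairs therefore has expected count at most $n^{a-b/2-c'k+o(1)}$. The configurations excluded by (P8) and (P9) have

$$(a,b,k)=(7,6,6),\quad(3,3,3),\quad(4,4,3),\quad(4,3,4).$$

All four exponents are negative because $c'>2/3$. □

From now on, fix a graph satisfying (P1)–(P9) and an assembly. Properties (P6) and (P8) concern only unlabeled ego networks, so they hold in $H$. So do two consequences of (P5): degrees in an ego network are at most $C\lambda$, and two nodes of an ego network have at most $\delta\lambda/4$ common neighbors in it.

**Lemma 6.**

*(i) If $uv\in G\cap H$ and $\varphi_u(v)\ne v$, then at most $\delta\lambda/4$ mutual friends $w$ of $u,v$ in $G$ satisfy $\varphi_u(w)=\varphi_v(w)=w$.*

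*(ii) A triangle of $G$ or $H$ with two fixed edges is a triangle of both. A loose edge of either graph lies in at most $\delta\lambda/4$ triangles whose other two edges are fixed.*

*Proof of Lemma 6.* For (i), note that $v$ and $\varphi_u(v)$ are distinct nodes of $H_u$. Each $w$ in question lies in $H_u$. It is adjacent there to $\varphi_u(v)$ because $vw\in G_u$, and to $v$ because $w=\varphi_v(w)$. The bound follows from (P5).

For (ii), if $uw$ and $vw$ are fixed, then $\varphi_w$ fixes $u$ and $v$, so $uv\in G$ exactly when $uv\in H$. If a loose edge $uv$ lies in such a triangle, it therefore belongs to both graphs, as do all such triangles. Now apply (i), exchanging $u$ and $v$ if necessary. □

*Proof of Theorem 2.* Call an edge of $G$ or $H$ *bad* if it is loose and not thin. We first show that there are no bad edges.

A node lies on equally many non-thin edges in $G$ and in $H$, and a fixed edge has the same mutual friend count in both. So the number $b(v)$ of bad edges at $v$ is the same in the two graphs. For a small constant $\varepsilon$, depending only on $c$ and $\kappa$, put

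$$T=\{v:b(v)>\varepsilon d\},\qquad t=|T|,\qquad\beta=\sum_{v\in T}b(v).$$

Theorem 1(a) gives $t=o(n)$. For $X\in\{G,H\}$, let $k_X$ be the number of bad edges of $X$ with no end in $T$, and let $e_X(S)$ be the number of edges of $X$ inside a set $S$.

*Step 1: few bad edges avoid $T$.* Let $uv$ be a bad edge of $X$ with $u,v\notin T$. It has more than $\delta\lambda$ mutual friends $w$. For at most $\delta\lambda/4$ of them both $uw$ and $vw$ are fixed, and for at most ten one of these edges is thin. So for at least $\delta\lambda/2$ of them, $uw$ or $vw$ is bad.

Let $S_u$ be the set of nodes joined to $u$ by bad edges of $X$. If $uw$ is bad, then $vw$ is an edge inside $S_u$. Each edge inside $S_u$ arises in this way at most twice, so (P6) gives

$$\frac{\delta\lambda}{2}k_X\le2\sum_{u\notin T}e_X(S_u)\le8\kappa\varepsilon\lambda\,(2k_X+\beta).$$

For $\varepsilon\le\delta/(64\kappa)$, this yields

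$$k_X\le C\varepsilon\beta.\tag{5}$$

*Step 2: the ego networks of $T$ contain few loose edges.* By (P7), $e_G(T)=o(dt)$. The bad edges of $G$ and of $H$ form graphs with the same degrees. Summing these degrees over $T$ and over its complement shows that $H$ has exactly $k_H-k_G$ more bad edges inside $T$ than $G$ has. Every other edge of $H$ is fixed or thin, so

$$e_H(T)\le e_G(T)+k_H+5t\le C\varepsilon\beta+o(dt).$$

Let $Y_X$ count the corners $(v,f)$ of $X$ with $v\in T$ and $f$ loose. By (P8), there are $O(dt)$ in which $f$ is thin. By (P5), there are at most $C\lambda e_X(T)$ in which $f$ has an end in $T$, and at most $C\lambda k_X$ others. Thus

$$Y_X\le C\varepsilon\lambda\beta+o(\lambda dt).\tag{6}$$

*Step 3: $T$ is empty.* Let $s(v)$ be the number of nodes moved by $\varphi_v$. An edge of $H_v$ that is not an edge of $G$ is loose. So (P3) and (6) give

$$\sum_{v\in T}s(v)\le\frac{4Y_H}{\lambda}+o(dt)\le C\varepsilon\beta+o(dt).\tag{7}$$

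Consider a bad edge $uv$ of $G$ with $v\in T$ and $\varphi_v(u)=u$. Then $uv\in H$ and $\varphi_u(v)\ne v$. By Lemma 6(i), at least $\delta\lambda/2$ mutual friends $w$ are moved by $\varphi_v$ or by $\varphi_u$.

For each $v$, there are at most $C\lambda s(v)$ pairs $(u,w)$ in which $\varphi_v$ moves $w$. If $\varphi_u$ moves $w$, then $uw$ is a loose edge of $G_v$, so there are at most $2Y_G$ such triples $(v,u,w)$ in total. Adding the bad edges with $\varphi_v(u)\ne u$, and using (6) and (7), we obtain

$$\beta\le\sum_{v\in T}s(v)+\frac{2}{\delta\lambda}\Big(C\lambda\sum_{v\in T}s(v)+2Y_G\Big)\le C\varepsilon\beta+o(dt).$$

The last constant $C$ does not depend on $\varepsilon$, so we may take $C\varepsilon\le1/2$. Then $\beta\le o(1)\,dt$. Since $\beta\ge\varepsilon dt$, this forces $t=0$ for large $n$. Now (5) shows that there are no bad edges, so every loose edge of $G$ or $H$ is thin.

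*Step 4: the triangles agree.* Suppose that a triangle of $G$ is not a triangle of $H$. By Lemma 6(ii), two of its edges are loose, and hence thin. Call them $uv$ and $uw$. By (P9), every other edge of $G$ at $v$ or $w$ is non-thin, and hence fixed.

Put $y=\varphi_v(u)$. The map $\varphi_v$ sends $uw$ to $yw$, so $vwy$ is a triangle of $H$, and therefore $y\ne u$. Since $\varphi_v$ is injective and fixes every other alter, $y\notin N_G(v)$. So $vwy$ is not a triangle of $G$. As $vw$ is fixed, Lemma 6(ii) shows that $vy$ and $wy$ are loose, and hence thin in $H$.

Each node lies on at most five loose edges of $G$. So in $G$, the node $y$ has at most $\delta\lambda+10\le2\delta\lambda$ mutual friends with each of $v$ and $w$. This contradicts (P9).

Every triangle of $G$ is thus a triangle of $H$. The two graphs have equally many triangles, since they have equally many corners. □

## Proof of Theorem 3

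A *pattern* of size $k$ consists of disjoint sets $R$ and $A$ of $k$ pairs each, such that every node has the same degree in $R$ as in $A$, and this degree is at most five. Let $W$ be the set of nodes that the pattern meets. The pattern *occurs* if $R\subseteq G$ and no node outside $W$ is a mutual friend of a pair in $R\cup A$.

For $\ell\ge2$, define

$$t_\ell=\sum_{v_1,\dots,v_{2\ell}}\ \prod_{i=1}^{\ell}p_{v_{2i-1}v_{2i}}\exp\big(-\lambda_{v_{2i-1}v_{2i}}-\lambda_{v_{2i}v_{2i+1}}\big),$$

where $v_{2\ell+1}=v_1$ and consecutive nodes are distinct.

**Lemma 7.** *Suppose that $\lambda\le\log^2n$ and $\min_{ij}\lambda_{ij}\ge0.7\log n$. Whp, for every assembly $H\ne G$, the sets $R=G\setminus H$ and $A=H\setminus G$ form an occurring pattern of size at most $n^{5/6}$. For $k\le n^{5/6}$, the expected number of occurring patterns of size $k$ is at most*

$$e^{o(k)}\,[z^k]\exp\Big(\sum_{\ell\ge2}\frac{t_\ell z^\ell}{2\ell}\Big).\tag{8}$$

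*Proof of Lemma 7.* The degrees of $R$ and $A$ agree because those of $G$ and $H$ do. By Theorem 2, the pairs in $R$ are bare in $G$, and those in $A$ are bare in $H$. A node outside $W$ has the same neighbors in both graphs, so it is a mutual friend of no pair in $R\cup A$. The degree bound is (P8). The expected number of bare edges is at most $\kappa mn^{-0.7}=o(n^{5/6})$, which bounds the size.

By Lemma 3, a pattern occurs with probability $e^{o(k)}\prod_Rp_{ij}\prod_{R\cup A}e^{-\lambda_{ij}}$. Match the $R$-pairs with the $A$-pairs at each node. This splits the pattern into closed trails that alternate between $R$ and $A$. Each trail has $2\ell\ge4$ distinct pairs and is described by $2\ell$ different sequences in the sum defining $t_\ell$, one for each choice of a starting $R$-pair and a direction. Summing over unordered collections of trails gives (8). □

*Proof of Theorem 3.* If $\lambda>\log^2n$, then whp there are no bare edges, and $G$ is determined by Theorem 2. In part (b), this case has $x=0$. By passing to subsequences, we may therefore assume that $\lambda\le\log^2n$.

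(a) Since $m=n^{3/2}\sqrt\lambda$, the hypothesis implies that $\min\lambda_{ij}\ge\frac34\log n$ for large $n$. Also $t_\ell\le y^\ell$, where $y=\kappa m\exp(-2\min\lambda_{ij})\to0$. The coefficient in (8) is then at most $[z^k](1-yz)^{-1/2}\le y^k$. The sum of (8) over $k\ge1$ tends to zero, so $G$ is determined whp.

(b) Condition on labels for which community $r$ has $\alpha_rn+O(n^{2/3})$ members, an event that holds whp. Then $\lambda_{ij}=n\rho^2(\pi D\pi)_{Z_iZ_j}+o(1)$. The case $x=0$ follows from (a). If $x=\infty$, apply Lemma 4 with $\bar\lambda=\lambda_*+1$, taking $V_1$ and $V_2$ inside communities that attain $\lambda_*$, and then use Remark 1.

Now let $0<x<\infty$. Then $p=n^{-1/2+o(1)}$ and $e^{-\lambda_*}=n^{-3/4+o(1)}$. Put

$$(E_n)_{rs}=\exp\big(\lambda_*-n\rho^2(\pi D\pi)_{rs}\big),\qquad M_n=n^2\rho e^{-2\lambda_*}(\pi\circ E_n)DE_nD .$$

We have $E_n\to E$ and $M_n\to xM$. Grouping sequences of nodes by their labels gives $t_\ell\le e^{o(\ell)}\operatorname{tr}(M_n^\ell)$.

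Let $X_\ell$ be the number of switches on $2\ell$ nodes. Lemma 3 and the same grouping give

$$\mathbb EX_\ell\to\mu_\ell=\frac{x^\ell\operatorname{tr}(M^\ell)}{2\ell}.$$

They also show that node-disjoint tuples of switches contribute the corresponding product of the $\mu_\ell$, up to $o(1)$, to each joint factorial moment.

Consider a tuple of distinct switches that are not node-disjoint. Suppose that their union has $h$ nodes, $r$ edges and $a$ non-edges. Every node meets an edge and a non-edge, so $r,a\ge h/2$. Equality in both would make the union a disjoint union of alternating cycles, in which overlapping switches coincide. At least one inequality is therefore strict, and such tuples contribute

$$O\big(n^hp^re^{-(r+a)\lambda_*}\big)=n^{h-5r/4-3a/4+o(1)}=o(1).$$

The joint factorial moments of $X_2,\dots,X_K$ thus converge, for each fixed $K$, to those of independent Poisson variables with means $\mu_\ell$. This implies convergence in distribution [6, Chapter 6], and so

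$$\mathbb P(X_2=\dots=X_K=0)\to\exp\Big(-\sum_{\ell=2}^K\mu_\ell\Big).\tag{9}$$

By Remark 1, the left side is an upper bound on the probability that $G$ is determined.

For $x\,r(M)<1$ we have

$$\sum_{\ell\ge2}\mu_\ell=-\tfrac12\log\det(I-xM)-\tfrac x2\operatorname{tr}M.\tag{10}$$

The terms are nonnegative and nondecreasing in $x$, and $r(M)$ is an eigenvalue of $M$ by the Perron–Frobenius theorem. The sum therefore diverges when $x\,r(M)\ge1$. Letting $K\to\infty$ in (9) settles that case.

Finally, suppose that $x\,r(M)<1$. For some $\theta<1$ and all large $n$, we have $t_\ell\le Q\theta^\ell$ for every $\ell$. The coefficient in (8) is at most $[z^k](1-\theta z)^{-Q/2}\le(k+1)^Q\theta^k$. So the probability that a pattern of size in $(K,n^{5/6}]$ occurs is at most some $\eta_K$ for all large $n$, where $\eta_K\to0$ as $K\to\infty$.

For $k\le K$, the expected number of occurring patterns on fewer than $2k$ nodes is $O(1/n)$. The expected number that occur together with an edge inside $W$ that is not in $R$ is $O(p)$. Every other occurring pattern of size $k\le K$ is a disjoint union of switches, each on at most $2K$ nodes. By Lemma 7,

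$$\mathbb P(G\text{ is determined})\ge\mathbb P(X_2=\dots=X_K=0)-\eta_K-o(1).$$

Let $n\to\infty$ and then $K\to\infty$, and use (9) and (10). □

## Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* By the law of large numbers, whp

$$\lambda_{ij}=n\rho^2\big(\theta_i^\top\pi\Sigma\pi\theta_j+o(1)\big)$$

uniformly in $i,j$. A bilinear form on a product of simplices is minimized at a pair of vertices, so $\min\lambda_{ij}\ge(1-o(1))\lambda_*$. Since $m=\Theta(n^{3/2}\sqrt{\lambda_*})$, the first claim follows from Theorem 3(a).

For the second claim, the Dirichlet distribution gives positive mass to every neighborhood of a vertex. So whp there are disjoint sets $V_1,V_2$ of $\Omega(n)$ nodes between which $\lambda_{ij}\le(\frac34-\frac\varepsilon2)\log n$. Lemma 4 applies with $y\ge n^\varepsilon$, and Remark 1 finishes the proof. □

*Proof of Corollary 3.* Let $P_{ij}=\rho\pi_{Z_iZ_j}$, and identify graphs with their adjacency matrices. Bernstein's inequality and a union bound over $4^n$ pairs of sets give $\|G-P\|_\square=o(m)$ whp. By Theorem 1(a), $\|H-P\|_\square=o(m)$. Since $P$ is a candidate in Algorithm 2, the chosen matrix $\hat P$ satisfies $\|\hat P-P\|_\square=o(m)$.

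Both matrices are constant on the blocks of a common partition with at most $Q^2$ classes. Hence $\sum_{ij}|\hat P_{ij}-P_{ij}|=o(m)$.

Rows of $\hat P$ in the same estimated class are equal, while rows of $P$ from different communities are at $\ell_1$ distance $\Omega(d)$. So no estimated class contains $\Omega(n)$ nodes from each of two communities. There are at most $Q$ classes, and there are $Q$ communities of linear size. The classes therefore match the communities up to $o(n)$ nodes. □
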